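# ON THE PROBABILITY THAT NATURAL LEVEL FUNCTIONS FAIL IN $l_1$ PARAMETER ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract** The paper studies the $l_1$ Gauss–Newton method with the restrictive monotonicity test on data that come from the fitted model. We consider unconstrained smooth models with a fixed number $n$ of parameters, $m$ independent measurements at random design points satisfying a non-lattice condition, and starting values near the true parameter. The stepsizes are assumed to have divergent sum. With probability $b_1m^{-1/2}+o(m^{-1/2})$ the iteration ends in a two-cycle whose steps all pass the test. The constant $b_1$ is an explicit mean of the intrinsic curvature of the model. Two local minimizers occur with the same asymptotic probability. We also find the law of the size of the cycle, and the probability $b_dm^{-d/2}+o(m^{-d/2})$ that the estimate interpolates only $n-d$ measurements.

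## 1. INTRODUCTION

The restrictive monotonicity test (RMT) of Bock, Kostina and Schlöder [6] chooses Newton stepsizes by means of Deuflhard's natural level functions [8]. In Section 8 of [6] it is extended formally to $l_1$ parameter estimation. There the Gauss–Newton increment [13] interpolates $n$ of the $m$ linearized measurements, and the natural level function is built from these $n$ alone.

This is appropriate if the nonlinear estimate also interpolates $n$ measurements. At strongly unique minimizers the method converges quadratically (Cromme [7], Jittorntrum and Osborne [10]). Other minimizers exist, and second order methods have been designed for them (Hald and Madsen [9]). These results take the data as given. We ask: *if the model is correct and the data are noisy, how likely is the method to fail, and what does the failure look like?*

For least squares, the Gauss–Newton contraction factor becomes small in large samples (Osborne [12]), and local divergence indicates a statistically unstable estimate (Bock [5]). The $l_1$ estimate is consistent as well [11]. Nevertheless we show, under the assumptions of Section 2, that the $l_1$ iteration cycles with probability $b_1m^{-1/2}+o(m^{-1/2})$, and we compute $b_1$. Cycles for natural level functions have been constructed by hand before [1]. Here they are produced by the noise. We know of no earlier determination of their probability.

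The proofs sum over the sets of interpolated measurements, as Bassett and Koenker [3] did for linear models, and use counting arguments of Kac–Rice type [2]. Such arguments have recently been applied to local minima of nonsmooth empirical risks in [15].

## 2. THE GAUSS–NEWTON METHOD FOR $l_1$ ESTIMATION

Given measurements $y_l=g(s_l,x^\star)+\varepsilon_l$, $l=1,\dots,m$, we minimize
$$\Phi(x)=\sum_l|F_l(x)|,\qquad F_l(x)=g(s_l,x)-y_l,\qquad x\in R^n .$$
Write $a(s,x)=\nabla_xg(s,x)$ and $a_l(x)=a(s_l,x)$. For an index set $I$, let $J_I$ be the matrix with rows $a_l^T$, $l\in I$. The linearized objective at $z$ is
$$L_z(w)=\sum_l|F_l(z)+a_l(z)^T(w-z)| .$$
We call $z$ *stationary* if it minimizes $L_z$. The increment $\Delta x(z)$ leads to a basic minimizer of $L_z$, that is,
$$z+\Delta x(z)=N_I(z):=z-J_I(z)^{-1}F_I(z)$$
for a set $I$ of $n$ indices, the *basis*. The natural level function at $z$ is $\|J_I(z)^{-1}F_I(\cdot)\|^2$. For a fixed $\eta>0$, the RMT accepts the full step if
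$$\omega\|\Delta x\|\le\eta,\qquad \omega=\sup_{0<t\le1}\frac{\|J_I(z)^{-1}(J_I(z+t\Delta x)-J_I(z))\|}{t\|\Delta x\|}.\tag{1}$$

A *run* is a sequence $x^{k+1}=x^k+t^k\Delta x(x^k)$ with $t^k\in\,]0,1]$ and $\sum t^k=\infty$, in which $t^k=1$ whenever (1) holds. This covers the undamped method and the RMT with any positive lower bound on the stepsize. The cheaper curvature estimate of [6, Section 5] may also be used, since it does not exceed $\omega$.

Let $D$ be an open ball around $x^\star$. We assume the following.

- **(A1)** The design points $s_l$ are independent copies of a random variable $s$. The functions $g(s,\cdot)$ are $C^3$ on $D$, with derivatives of orders one to three bounded uniformly in $s$.
- **(A2)** The errors are independent of each other and of the design. They have median zero and a common bounded density $f$, which is continuous at $0$ with $f_0=f(0)>0$.
- **(A3)** There are $C,\nu>0$ such that $|\mathbb E\exp(\mathrm i\zeta^Ta(s,x))|\le C\|\zeta\|^{-\nu}$ for all $x\in D$ and $\zeta\ne0$.

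By van der Corput's lemma [14, Ch. VIII], (A3) holds for small $D$ if $s$ is uniform on a compact interval, $g$ is analytic, and the components of $a(\cdot,x^\star)$ and the constant $1$ are linearly independent. It excludes finite designs and purely additive parameters.

The following quantities are evaluated at $x^\star$. The matrix $\Sigma=\mathbb E\,aa^T$ is nonsingular by (A3). Let $Q(s)$ be the Hessian $\nabla_x^2g$ after removing from each entry its $L^2$-projection onto the span of the components of $a$. Let $G$ be a centred Gaussian symmetric matrix, independent of the design, with the same second moments as $Q$. Put $\det_+T=\det T$ if $T$ is positive definite, and $\det_+T=0$ otherwise. For $1\le d\le n$ define
$$b_d=\frac{\mathbb E\big[\det(J_KJ_K^T)\,\det_+(V^TGV)\big]}{(2f_0)^d\,(n-d)!\,\det\Sigma}.\tag{2}$$
Here $K=\{1,\dots,n-d\}$, and the columns of $V$ are an orthonormal basis of $\ker J_K$.

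For $d=1$, let $v$ be the cross product of $a_1,\dots,a_{n-1}$, with $v=1$ if $n=1$. With expectations over an independent $s$, put
$$\kappa(v)=\big(\mathbb E_s(v^TQv)^2\big)^{1/2},\qquad \beta=f_0\,\mathbb E_s|a^Tv|/\|v\|.$$
For $\theta\ge0$ define
$$b(\theta)=\frac{\mathbb E\big[\kappa(v)(1+\beta\theta)\exp(-\beta\theta)\big]}{2\sqrt{2\pi}\,f_0\,(n-1)!\,\det\Sigma}.\tag{3}$$
Then $b(0)=b_1$.

In both theorems, $B$ is a closed ball around $x^\star$ of sufficiently small fixed radius $R$, the dimension $n$ is fixed, and $m\to\infty$.

**Theorem 1 (three alternatives)** *Under (A1)–(A3) there are disjoint events $\mathcal E_0,\mathcal E_1,\mathcal E_2$ with*
$$P(\mathcal E_0)=\frac{b_1+o(1)}{\sqrt m},\qquad P(\mathcal E_2)=\frac{b_1+o(1)}{\sqrt m},\qquad P(\mathcal E_1)=1-\frac{2b_1+o(1)}{\sqrt m},$$
*such that the following holds for all runs starting in $B$.*

- *On $\mathcal E_1$ and $\mathcal E_2$, the function $\Phi$ has exactly one and exactly two local minimizers in $B$, respectively. Each interpolates $n$ measurements, and every run converges quadratically to one of them.*
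- *On $\mathcal E_0$, the function $\Phi$ has exactly one local minimizer in $B$, and it interpolates $n-1$ measurements. Every run eventually takes only full steps, all satisfying (1), and approaches one and the same attracting two-cycle. With any other stepsizes in $]0,1]$, one still has $\|\Delta x^k\|\ge\frac12m^{-3/2}$ for all $k$.*

*Moreover, for every $\theta\ge0$ and every choice of a run,*
$$P\Big(\limsup_k\|\Delta x^k\|>\frac\theta m\Big)=\frac{b(\theta)+o(1)}{\sqrt m}.\tag{4}$$

**Theorem 2 (interpolation defect)** *Assume (A1)–(A3) and let $1\le d\le n$. The probability that $\Phi$ attains its minimum over $B$ at a point where exactly $n-d$ residuals vanish is $(b_d+o(1))\,m^{-d/2}$.*

We add three comments.

1. Only the intrinsic curvature in the sense of Bates and Watts [4] enters. Since $\mathbb E\,v^T\Sigma v=n!\det\Sigma$, Gaussian errors of standard deviation $\varsigma$ give
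$$b_1=\tfrac12\,n\,\varsigma\,\bar\kappa,\qquad \bar\kappa=\mathbb E\,\kappa(v)\big/\mathbb E\,v^T\Sigma v .$$
Here $\bar\kappa$ is a weighted mean of the normal curvatures of the surface $x\mapsto g(\cdot,x)$ in $L^2$. A model that becomes linear after a change of parameters has $b_1=0$.

2. Least squares behaves differently. For Gaussian errors, $J^TJ/m$, $J^TF/m$ and their derivatives are uniformly close to their expectations on $B$, except with exponentially small probability. The Gauss–Newton map formed from the expectations fixes $x^\star$ and has derivative zero there. So for small $R$ the $l_2$ iteration is a contraction, except with exponentially small probability.

3. The cycle has size of order $1/m$, far below the statistical error of order $m^{-1/2}$. By (4), a termination tolerance $\theta_m/m$ with $\theta_m\to\infty$ is missed only with probability $o(m^{-1/2})$.

**Example (phase estimation)**
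Let $g(s,x)=\sin(s+x)$, with $s$ uniform on $[0,2\pi]$ and Gaussian errors. Then $\Sigma=1/2$ and $\kappa=1/\sqrt2$. The probability of a cycle is asymptotic to $\varsigma/\sqrt{2m}$. For $\varsigma=1$ and $m=200$ this leading term is five percent.

## 3. TWO AUXILIARY RESULTS

We may take $x^\star=0$ and $g(s,0)=0$, so that $F_l(x)=g(s_l,x)-\varepsilon_l$. We suppose $3B\subset D$ and $m$ large. Put
$$\Lambda=\ln^2m,\qquad \rho=\Lambda^2/m,\qquad C_0=1+2(n+1)\sup\|a\| .$$
The letters $c,C$ denote positive constants independent of $m$, and $\tilde O$ hides a power of $\ln m$. A quantity is *negligible* if it is $O(m^{-p})$ for every $p$.

By (A2), $\mathbb E[\operatorname{sign}F_l(x)\mid s_l]=2f_0a_l(0)^Tx+o(\|x\|)$ uniformly in $s_l$. Hence
$$\mu(x):=\mathbb E[\operatorname{sign}F_l(x)\,a_l(x)]=2f_0\Sigma x+o(\|x\|),\qquad x^T\mu(x)\ge c\|x\|^2\ \text{ on }B.\tag{5}$$
By (A3) there is a $q$ such that every sum $\pm a_1(x)\pm\dots\pm a_q(x)$ has a density bounded uniformly in $x\in D$.

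A *sample* consists of all but a bounded number of the measurements. For a point $x$ we sum over the sample to form
$$S=\sum\operatorname{sign}F_l(x)\,a_l(x),\qquad H=\sum\operatorname{sign}F_l(x)\,\nabla^2F_l(x).$$

**Lemma 1 (local limit)** *Let $x\in B$. The measurements of the sample may each be conditioned on the same event of probability $1-O(\rho)$. The law of $(S,H)$ has the form $dz\,\nu_z(dH)$, with finite measures $\nu_z$ depending weakly continuously on $z$. For $\|z\|\le C_0$, where $z$ may depend on $m$:*

*(a) $\nu_z(\|H\|\ge t\sqrt m)\le Cm^{-n/2}\exp(-cm\|x\|^2-ct^2)$ for all $t\ge0$.*

*(b) If $\sqrt m\,x\to u$, the image of $m^{n/2}\nu_z$ under $H\mapsto H/\sqrt m$ converges weakly to $\varphi_\Sigma(2f_0\Sigma u)$ times the law of $G$. Here $\varphi_\Sigma$ is the $N(0,\Sigma)$ density.*

**Proof.** Let $(Z,Y)$ be one summand, $\chi(\zeta,\Theta)$ its characteristic function, and $m'$ the sample size. The law of $Z$ is at most twice the sum of the laws of $a$ and $-a$. So the sum of $q$ copies of $Z$ has bounded density and bounded support. Consequently
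$$|\chi(\zeta,0)|\le1-c\min(\|\zeta\|^2,1),\qquad \int|\chi(\zeta,\Theta)|^{2q}d\zeta\le C,$$
the latter by Plancherel's theorem. Fourier inversion gives
$$\hat\nu_z(\Theta)=(2\pi)^{-n}\int\exp(-\mathrm i\zeta^Tz)\,\chi(\zeta,\Theta)^{m'}d\zeta .\tag{6}$$
This is continuous in $(z,\Theta)$, which yields the measures $\nu_z$. It also shows that the sum of the $Z$'s over half of the sample has a density at most $Cm^{-n/2}$.

For (a), note that $\mathbb ES=m'\mu(x)+O(m\rho)$ and $\mathbb EH=O(m\|x\|+m\rho)$. If $S$ is bounded and $\|H\|\ge t\sqrt m$, then by (5) the pair $(S,H)$ differs from its mean by at least $c\sqrt m(\sqrt m\|x\|+t)-C\sqrt m$. One half of the sample accounts for half of this deviation. Apply Hoeffding's inequality to that half and the density bound to the other.

For (b), fix $\Theta$ and replace $(\zeta,\Theta)$ in (6) by $(\zeta,\Theta)/\sqrt m$. For small arguments we have $|\chi|\le1-c\|\zeta\|^2+C\|\Theta\|^2$. For $\|\zeta\|\ge c$ and small $\Theta$ we have $|\chi|\le1-c'$. Together with the integral bound, this justifies passing to the Gaussian limit under the integral.

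The limit of $S/\sqrt m$ is $N(2f_0\Sigma u,\Sigma)$. At $x^\star$ the Hessian of $g$ is $Q$ plus a fixed linear function of $a$. As $Q$ is orthogonal to $a$, its contribution to $H/\sqrt m$ is in the limit centred and independent of $S/\sqrt m$, with the law of $G$. The other contribution vanishes at $S/\sqrt m=0$. □

For $\|x\|\le\Lambda/\sqrt m$, call a sample *typical at $x$* if the following conditions hold.

- **(T1)** $\|\sum\operatorname{sign}F_l(x)\,\nabla^2F_l(z)\|\le\Lambda^2\sqrt m$ for all $z\in3B$.
- **(T2)** For all $\tau\ge\Lambda/m$, at most $C_1m\tau$ indices satisfy $|F_l(x)|\le\tau$.
- **(T3)** For all unit vectors $e$ and all $\Lambda/m\le\tau\le\tau_0$, at least $c_1m\tau$ indices satisfy $|a_l(x)^Te|\ge c_0$, $|F_l(x)|\le\tau$ and $F_l(x)\,a_l(x)^Te<0$.

For suitable constants, independent of $R$, these conditions fail with negligible probability at each such $x$. For (T1) the mean is $O(m\|x\|)$, and we use Hoeffding's inequality on a net of mesh $1/m$. For (T2) and (T3) we use Chernoff's bound for dyadic $\tau$ and a fixed finite net of directions, recalling that $\Sigma$ is nonsingular and $f_0>0$. With a factor two of slack in the constants, typicality survives the addition of $q$ arbitrary measurements.

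**Lemma 2 (attraction)** *Let $\|x\|\le\Lambda/\sqrt m$. Suppose that a sample is typical at $x$, has no zero residual at $x$, and has $\|S\|\le C_0$. Let $\|\xi\|\le1$ and $z\in3B$. Then $L_z(w)-\xi^Tw$ has minimizers, and all of them satisfy*
$$\|w-x\|\le\max(\|z-x\|/2,\ \rho).\tag{7}$$
*Hence all stationary points in $B$, and all local minimizers of $\Phi(z)-\xi^Tz$ over $B$, lie within $\rho$ of $x$. Every run starting in $B$ enters the ball $U=\{z:\|z-x\|\le2\rho\}$ and stays there.*

**Proof.** Put $\Delta=\|z-x\|\le4R$ and $\tau=\max(\Delta/2,\rho)$, and let $e$ be a unit vector. By convexity it suffices to show that the derivative of $L_z(w)-\xi^Tw$ at $x+\tau e$ in direction $e$ is positive.

The linearized residuals at this point are $\tilde F_l+\tau a_l(z)^Te$, where $|\tilde F_l-F_l(x)|\le C\Delta^2$. Call their signs $\sigma_l'$, taking the sign of $a_l(z)^Te$ in case of a zero. Put $\sigma_l=\operatorname{sign}F_l(x)$. Up to a bounded term, the derivative is
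$$\sum\sigma_la_l(z)^Te+\sum(\sigma_l'-\sigma_l)a_l(z)^Te .$$
By (T1) the first sum is at least $-C_0-\Lambda^2\sqrt m\,\Delta$.

A term of the second sum can be negative only if $|F_l(x)|\le C\Delta^2$. By (T2) such terms contribute at least $-C(m\Delta^2+\Lambda)$. Now apply (T3) with $c_0\tau/4$ in place of $\tau$. For small $R$, each of the indices obtained has $|a_l(z)^Te|\ge c_0/2$ and $\sigma_l'=-\sigma_l$, and contributes at least $c_0$. The derivative is therefore at least
$$m\tau\,(c-2\Lambda^2m^{-1/2}-CR)-C\Lambda>0 .$$

This proves (7). If $z\in B$ and $\|z-x\|>\rho$, then $w\in B$ and $w-z$ is a descent direction, which gives the statement on minimizers and stationary points. Finally, (7) makes $U$ invariant, and outside $U$ the distance of an iterate from $x$ shrinks at least by the factor $1-t^k/2$. □

## 4. THE NUMBER OF INTERPOLATED MEASUREMENTS

For $|K|\le n$ and signs $\sigma_l$, $l\notin K$, consider the optimality system
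$$X(x,\lambda)=\Big(F_K(x),\ \sum_{l\notin K}\sigma_la_l(x)+J_K(x)^T\lambda\Big).$$
Put $H_\lambda=\sum_{l\notin K}\sigma_l\nabla^2F_l+\sum_{p\in K}\lambda_p\nabla^2F_p$. The Jacobian determinant of $X$ has absolute value $\det(J_KJ_K^T)\,|\det V^TH_\lambda V|$, with $V$ as in (2).

**Lemma 3 (nondegeneracy)** *Almost surely, at most $n$ residuals vanish at any point of $B$. Almost surely, for all $K$ and $\sigma$, every zero of $X$ in $B\times[-1,1]^K$ has $\|\lambda\|_\infty<1$ and a nonsingular Jacobian.*

**Proof.** This is Bulinskaya's argument, see [2]. Consider a random $C^2$ map from $R^p$ to $R^{p'}$ whose values have uniformly bounded densities. In a compact set, the points where its norm is below $r$ have expected volume $O(r^{p'})$. A zero forces this volume to be at least a multiple of $r^p$, and a singular zero with $p=p'$ forces a multiple of $r^{p-1/2}$. By Fatou's lemma there are almost surely no zeros if $p<p'$, and no singular zeros if $p=p'$. Apply this to any $n+1$ residuals, to $X$, and to $X$ with one multiplier fixed at $\pm1$. □

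**Proof of Theorem 2.** By (5), $\mathbb E(\Phi(z)-\Phi(0))\ge cmR^2$ on $\partial B$. Hoeffding's inequality on a finite net shows that the minimum is attained on $\partial B$ only with negligible probability.

*An averaged count.* Let $\mathcal N(\xi)$ count the triples $(K,x,\lambda)$ with the following properties:

- $|K|=n-d$, the point $x$ is interior to $B$, and exactly the residuals in $K$ vanish at $x$;
- $\|\lambda\|_\infty<1$ and $X(x,\lambda)=(0,\xi)$, where $\sigma_l=\operatorname{sign}F_l(x)$;
- $J_K$ has full rank and $V^TH_\lambda V$ is positive definite.

Write $\langle\cdot\rangle_r$ for the average over $\|\xi\|<r\le1$. For each $K$ and $\sigma$, apply the area formula to the change of variables $(x,\lambda)\mapsto(\varepsilon_K,\xi)$. Summation gives
$$\langle\mathbb E\mathcal N\rangle_r=\binom m{n-d}\int_B\int_{]-1,1[^{n-d}}\mathbb E\Big[\det(J_KJ_K^T)\prod_{p\in K}f(g(s_p,x))\,\Big\langle\int{\det}_+(V^TH_\lambda V)\,\nu_{\xi-J_K^T\lambda}(dH)\Big\rangle_r\Big]d\lambda\,dx ,\tag{8}$$
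where the sample is the complement of $K$. Substitute $x=u/\sqrt m$. We have $H_\lambda=H+O(1)$ and
$$\int\varphi_\Sigma(2f_0\Sigma u)\,du=\frac1{(2f_0)^n\det\Sigma}.\tag{9}$$
Lemma 1(b), with domination by Lemma 1(a), gives $m^{d/2}\langle\mathbb E\mathcal N\rangle_r\to b_d$ uniformly in $r$.

*Upper bound.* By Lemma 3 and the second order necessary condition on the manifold $F_K=0$, an interior minimizer with $n-d$ zero residuals is almost surely counted by $\mathcal N(0)$. The implicit function theorem gives $\liminf_{\xi\to0}\mathcal N(\xi)\ge\mathcal N(0)$. By Fatou's lemma, $\mathbb E\mathcal N(0)\le(b_d+o(1))m^{-d/2}$.

*Lower bound.* Fix $\gamma>0$. Call a counted triple *good* if $\|x\|\le\Lambda/\sqrt m$, the sample is typical at $x$, $\|\lambda\|_\infty<1-\gamma$, the singular values of $J_K$ exceed $\gamma$, and the eigenvalues of $V^TH_\lambda V$ exceed $\gamma\sqrt m$.

Atypical samples contribute negligibly to (8), uniformly in $r$. Indeed, we can reserve $q$ measurements to bound the density of $S$ and test typicality on the others. So the averaged expected number of good triples is at least $(b_d^\gamma-o(1))m^{-d/2}$, where $b_d^\gamma\to b_d$ as $\gamma\to0$.

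We claim that a good $x$ is the only minimizer of $\Phi_\xi(z)=\Phi(z)-\xi^Tz$ over $B$. By Lemma 2 it suffices to consider $\|z-x\|\le\rho$. We have
$$\Phi_\xi(z)\ge\Big[\sum_{l\notin K}\sigma_lF_l(z)+\lambda^TF_K(z)-\xi^Tz\Big]+\gamma\|F_K(z)\|_1,$$
with equality at $x$. The bracket has gradient zero at $x$ and Hessian $H_\lambda+O(m\rho)$, and $\|H_\lambda\|=\tilde O(\sqrt m)$. Split $z-x=w_1+w_2$ with $w_1\in\ker J_K$ and $w_2\perp\ker J_K$. Then
$$\Phi_\xi(z)-\Phi_\xi(x)\ge\big(\tfrac12\gamma\sqrt m-\tilde O(1)\big)\|w_1\|^2+\big(\gamma^2-\tilde O(m^{-1/2})\big)\|w_2\| ,$$
which proves the claim. In particular there is at most one good triple for each $\xi$.

Now suppose that good triples exist along a sequence $\xi\to0$. Along a subsequence, $K$ and $\sigma$ are constant and $(x,\lambda)$ converges. The limit point minimizes $\Phi$ over $B$. Almost surely no further residual $l$ vanishes there, since adding $l$ to $K$ with multiplier $\sigma_l$ would contradict Lemma 3. By the reverse Fatou lemma, the probability in the theorem is at least $(b_d^\gamma-o(1))m^{-d/2}$. Let $\gamma\to0$. □

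## 5. THE ITERATION NEAR A VERTEX

A *vertex* is a pair $(x,I)$ with $x\in B$, $|I|=n$, $F_I(x)=0$ and $J_I(x)$ nonsingular. We form $S$, $H$ and $\sigma_l=\operatorname{sign}F_l(x)$ from the sample $l\notin I$, and put $\lambda=-J_I^{-T}S$. Quantities without argument are evaluated at $x$. The vertex is *strict* if $\|\lambda\|_\infty<1$, and then $x$ is a strict local minimizer.

For $j\in I$ put $K=I\setminus\{j\}$. The two unit vectors $e\in\ker J_K$ are *edge directions*. With $\sigma_j=\operatorname{sign}(a_j^Te)$, the slope of $\Phi$ in direction $e$ is
$$\alpha=S^Te+|a_j^Te|=|a_j^Te|\,(1-\sigma_j\lambda_j).$$

Put $M=m^{1/50}$ and $\delta=(M/m)^{1/2}$. A vertex is *safe* if all $2n$ slopes are at least $\delta$. A triple $(x,I,e)$ is *critical* if
$$|\alpha|<\delta,\qquad |\lambda_j|<2,\qquad |\lambda_p|<1\quad(p\in K).$$
Every strict vertex is safe or belongs to a critical triple.

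Let $\ell$ be the smallest positive number among the $\tau_l=-F_l/a_l^Te$, $l\notin I$, and let $i$ be the corresponding index. Put $I'=K\cup\{i\}$ and $h=e^THe$. For a typical sample, (T3) gives $\ell\le\rho$.

A safe vertex or a critical triple is *regular* if $\|x\|\le\Lambda/\sqrt m$, the sample is typical at $x$, and the following holds. For a safe vertex we require
$$|\det J_I|\ge m^{-1/3},\qquad |F_l|\ge m^{-8/5}\quad(l\notin I).\tag{10}$$
For a critical triple we require
$$|\det J_I|\ge M^{-1},\qquad |a_i^Te|\ge M^{-1},\qquad |\lambda_p|\le1-M^{-1}\quad(p\in K),\tag{11}$$
$$|F_l|\ge(Mm)^{-1}\quad(l\notin I),\qquad |F_l+\ell a_l^Te|\ge(Mm)^{-1}\quad(l\notin I\cup\{i\}),\tag{12}$$
$$|\alpha|\ge(M\sqrt m)^{-1},\qquad |\alpha+\ell h|\ge(M\sqrt m)^{-1}.\tag{13}$$
In both cases Lemma 2 applies, so only the ball $U$ matters.

**Lemma 4 (safe vertices)** *A regular safe vertex is the only stationary point in $B$, and every run starting in $B$ converges to it quadratically.*

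**Proof.** For $z\in U$ we have $N_I(z)=x+O(m^{1/3}\|z-x\|^2)$. By (10), the linearized residuals outside $I$ have the signs $\sigma_l$ at $N_I(z)$.

The function $u\mapsto S^Tu+\|J_Iu\|_1$ is linear on each of the $2^n$ cones spanned by edge directions, so it is at least $\delta\|u\|$. By (T1), the directional derivative of $L_z$ at $N_I(z)$ differs from it by $\tilde O(m^{-1/2})\|u\|$. Hence $N_I(z)$ is the only minimizer of $L_z$. Since $\omega\|\Delta x\|=O(m^{1/3}\rho)$, test (1) holds. In $U$ the iteration is thus Newton's method for $F_I=0$, and $x$ is its only fixed point. □

The *type* of a regular critical triple is the pair of signs of $\alpha$ and $\alpha+\ell h$.

**Lemma 5 (critical edges)** *A regular critical triple $(x,I,e)$ is joined to a vertex $(x',I')$ by an arc $\mathcal C$, in whose interior exactly the residuals in $K$ vanish. The following holds for runs starting in $B$.*

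- *Types $(+,+)$ and $(-,-)$: the only stationary point in $B$ is the strict vertex $x$, respectively $x'$. All runs converge to it quadratically.*
- *Type $(+,-)$: the stationary points in $B$ are the strict vertices $x,x'$ and one interior point of $\mathcal C$, which is not a local minimizer. Each run converges quadratically to $x$ or $x'$.*
- *Type $(-,+)$: the only stationary point in $B$ is interior to $\mathcal C$. The assertions of Theorem 1 for $\mathcal E_0$ hold, and the cycle has diameter $\ell+O(m^{-3/2})$.*

*For the last two types, $(x',I')$ with the direction pointing into $\mathcal C$ is also a critical triple.*

**Proof.** By (11) and (12),
$$\|J_I^{-1}\|\le CM,\qquad \|J_{I'}^{-1}\|\le CM^2,\qquad |a_j^Te|\ge c/M,\qquad \ell\ge c/(Mm).$$
For $z\in U$, Taylor expansion gives
$$N_I(z)=x+O(M^2\rho^2),\qquad N_{I'}(z)=x+\ell e+O(M^2\rho^2).\tag{14}$$
Both maps have derivatives of norm $O(M^2\rho)$ on $U$. They map $U$ into the disjoint balls $U_0,U_1\subset U$ of radius $m^{-3/2}$ around $x$ and $x+\ell e$, respectively. Let $x'$ be the fixed point of $N_{I'}$.

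*The linearized problem.* Let $e(z)$ be the unit vector in $\ker J_K(z)$ close to $e$, and put
$$W(z)=\sum_{l\notin K}\sigma_la_l(z),\qquad \alpha(z)=W(z)^Te(z).$$
On the segment from $N_I(z)$ to $N_{I'}(z)$ the linearized residuals in $K$ vanish. By (12) and (14), all others have the signs $\sigma_l$, except that residual $j$ vanishes at the first end and residual $i$ at the second.

We have $W(x)+J_K^T\lambda_K=(\sigma_j-\lambda_j)a_j=O(M\delta)$. By (T1), $W(z)+J_K(z)^T\lambda_K=O(M\delta)$ throughout $U$. Therefore the multipliers of $L_z$ at the two ends are $(\lambda_K,\sigma_j)+O(M^3\delta)$ and $(\lambda_K,\sigma_i)+O(M^3\delta)$. As $M^3\delta=o(1/M)$, their $K$-components lie in $]-1,1[$.

Multiplying the multiplier equations by $e(z)$ shows that the remaining components are
$$\sigma_j\Big(1-\frac{\alpha(z)}{|a_j(z)^Te(z)|}\Big)\qquad\text{and}\qquad\sigma_i\Big(1+\frac{\alpha(z)}{|a_i(z)^Te(z)|}\Big).$$
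So the set of minimizers of $L_z$ is $\{N_I(z)\}$ if $\alpha(z)>0$, it is $\{N_{I'}(z)\}$ if $\alpha(z)<0$, and it is the segment if $\alpha(z)=0$. In every case the basis is $I$ or $I'$, and (1) holds because $\omega\|\Delta x\|=O(M^2\rho)$.

*The slope.* On $U$ we have $W=O(1)$, $DW=H+O(m\rho)$ and $De=O(M)$. Also $\|H\|=\tilde O(\sqrt m)$. Thus $\nabla\alpha(z)=He+O(M)$, and
$$\alpha(z)=\alpha+\tau h+\tilde O(M/m)\qquad\text{if }\|z-x-\tau e\|\le m^{-3/2},\quad 0\le\tau\le\ell.\tag{15}$$
By (13), $\alpha(z)$ has the sign of $\alpha$ on $U_0$ and the sign of $\alpha+\ell h$ on $U_1$.

*The runs.* After one step in $U$, a run lies in $U_0\cup U_1$. In the first three types it then settles on one of the maps $N_I,N_{I'}$, as stated. In type $(-,+)$ it alternates between $U_0$ and $U_1$. Since $N_I\circ N_{I'}$ is a contraction of $U_0$, it approaches a unique attracting two-cycle.

In this type $\|\Delta x(z)\|\ge\frac12m^{-3/2}$ for all $z\in3B$. On $U$ this follows from (14) and the alternation, and outside $U$ from (7). By (7), iterates starting in $B$ stay in $3B$ for all stepsizes in $]0,1]$.

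*The stationary points.* The map $z\mapsto(F_K(z),e^T(z-x))$ has a Jacobian within $O(\rho)$ of a fixed matrix whose inverse has norm $O(M)$. Hence the zeros of $F_K$ in $U$ lie on a curve $z(\tau)=x+\tau e+O(M\rho^2)$, along which $\sigma_jF_j$ increases and $\sigma_iF_i$ decreases. Let $\mathcal C$ be its part between $x$ and $x'$.

By our description of the minimizers of $L_z$, the stationary points are $x$ if $\alpha\ge0$, the point $x'$ if $\alpha(x')\le0$, and the zeros of $\alpha(z)$ on $\mathcal C$. Along $\mathcal C$, the derivative of $\Phi$ with respect to arc length is $\alpha(z)$.

If the two signs of the type agree, (13) and (15) exclude zeros. If they differ, then $|h|\ge1/(M\rho\sqrt m)$, which is much larger than $M$. So $\alpha(z)$ is strictly monotone on $\mathcal C$ and has exactly one zero. This zero is a maximum along $\mathcal C$ in type $(+,-)$. In type $(-,+)$ it is the only stationary point, so by Lemma 2 it is the only local minimizer over $B$.

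Finally, the slope at $x'$ in direction $-e(x')$ is $-\alpha(x')$. If the signs differ, its modulus is at most $\ell|h|+\tilde O(M/m)<\delta$. The multipliers at $x'$ were bounded above. □

## 6. COUNTING THE VERTICES

The *mass* of a class of vertices or triples is their expected number. The area formula for $x\mapsto\varepsilon_I$ shows that the mass of the vertices with a property $\mathcal P$ is
$$\binom mn\int_B\mathbb E\Big[|\det J_I(x)|\prod_{p\in I}f(g(s_p,x))\;\mathbf 1_{\mathcal P}\Big]dx .\tag{16}$$
Here $I=\{1,\dots,n\}$, and the sample outside $I$ has its original law. For a triple, let $v$ be the cross product of the rows of $J_K(x)$. Since $S=-J_I^T\lambda$,
$$|\det J_I|=\|v\|\,|a_j^Te|,\qquad dS=\|v\|\,d\lambda_K\,d\alpha .\tag{17}$$

**Lemma 6 (scaling limit)** *Put $(A,L,T)=(\sqrt m\,\alpha,\ m\ell,\ h/\sqrt m)$. Let $\mathcal W$ be one of the sets*
$$\{A<0<A+LT,\ L>\theta\},\qquad\{A+LT<0<A\},\qquad\{|A|\le r\},\qquad\{|A+LT|\le r\},$$
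*where $r\le1$. The critical triples with $\ell\le\rho$ and $(A,L,T)\in\mathcal W$ have mass $(\mathcal I(\mathcal W)+o(1))m^{-1/2}$. Here, with $v$ and $e=v/\|v\|$ evaluated at $x^\star$,*
$$\mathcal I(\mathcal W)=\frac1{(n-1)!\,f_0\det\Sigma}\,\mathbb E\int_R\int_0^\infty\|v\|^2\beta^2\exp(-\beta L)\,\mathbf 1_{\mathcal W}(A,L,e^TGe)\,dL\,dA .$$
*For the four sets, $\mathcal I$ equals $2b(\theta)$, $2b_1$, $O(r)$ and $O(r)$, respectively.*

**Proof.** Given $s_l$, the variable $\tau_l$ has the density $|a_l^Te|\,f(g(s_l,x)+\tau a_l^Te)$ for $\tau>0$. Hence, for $x=u/\sqrt m$, the density of $L$ tends to $\beta\exp(-\beta L)$. It is at most $C\exp(-cL)$ for all $x\in B$ and $\ell\le\rho$.

Given $i$, $s_i$ and $\ell$, the other measurements are independent and conditioned on $\tau_l\notin\,]0,\ell]$. This event has probability $1-O(\rho)$, so Lemma 1 applies to them. Measurement $i$ changes $S$ and $h$ only by $O(1)$.

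Insert (17) into (16) and use the variables $u,\lambda_K,A,L$. On $\mathcal W$ we have $|A|\le L|T|+1$. By Lemma 1(a), the rescaled integrand is dominated by the integrable function
$$C\exp\big(-c\|u\|^2-cL-c(|A|-1)_+^2/L^2\big).$$
For almost all $(A,L)$, the section of $\mathcal W$ in $T$ has at most two boundary points, and neither is $0$. It is thus a continuity set for the law of $e^TGe$, and Lemma 1(b) gives the limit of the integrand.

It remains to collect the factors. The choice of $I$, $j$ and the direction gives $2n\binom mn\sim2m^n/(n-1)!$. The error densities give $f_0^n$, and $\lambda_K$ gives $2^{n-1}$. The $x$-integral gives $m^{-n}$ times (9). The mean of $|a_j^Te|$ gives $\beta/f_0$, and $d\alpha=m^{-1/2}dA$. This is the stated formula.

For the first set, the $A$-integral is $L\,(e^TGe)_+$, and
$$\mathbb E_G\,\|v\|^2(e^TGe)_+=\frac{\kappa(v)}{\sqrt{2\pi}},\qquad\int_\theta^\infty\beta^2L\exp(-\beta L)\,dL=(1+\beta\theta)\exp(-\beta\theta).$$
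This yields $2b(\theta)$. The second set follows from the symmetry of $G$. For the last two, the $A$-integral is $2r$. □

**Lemma 7 (irregular cases are rare)** *The safe vertices and the critical triples that are not regular have total mass $o(m^{-1/2})$.*

**Proof.** The condition $\|x\|>\Lambda/\sqrt m$ has negligible mass by Lemma 1(a). Atypical samples have negligible mass by (16).

By Lemma 1(a), the integral over $x$ of the supremum of the density of $S$ on $\|S\|\le C_0$ is $O(m^{-n})$. So the mass of a class is at most a constant times an upper bound for $|\det J_I|$ times the volume allowed for $S$. If a condition is imposed on one or two further measurements, we remove them from the sample. The bound is then multiplied by the probability of the condition and by the number of choices.

For safe vertices the volume is at most $2^n|\det J_I|$. The two conditions in (10) therefore fail with mass $O(m^{-2/3})$ and $O(m\cdot m^{-8/5})$.

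For critical triples the volume is $O(\delta)$ by (17). The first and third conditions in (11) fail with mass $O(\delta/M)$. The other conditions in (11) and (12) can fail only through one of the following events:

- $0<\tau_i\le\rho$ and $|a_i^Te|<1/M$, with $m$ choices and probability $O(\rho/M)$;
- $|F_l|<1/(Mm)$, with $m$ choices and probability $O(1/(Mm))$;
- $0<\tau_i\le\rho$ and $|F_l+\tau_ia_l^Te|<1/(Mm)$, with $m^2$ choices and probability $O(\rho/(Mm))$.

Their total mass is $\tilde O(\delta/M)=o(m^{-1/2})$. Finally, for every fixed $r>0$, Lemma 6 shows that (13) fails with mass at most $(Cr+o(1))m^{-1/2}$. □

**Proof of Theorem 1.** Let $\mathcal E_0$ and $\mathcal E_2$ be the events that a regular critical triple of type $(-,+)$, respectively $(+,-)$, exists. Let $\mathcal E_1$ be the event that there is a regular safe vertex or a regular critical triple of one of the other two types. By Lemmas 4 and 5, these events have the stated properties. They are disjoint, because $B$ contains exactly $0$, $1$ and $2$ strict vertices on $\mathcal E_0$, $\mathcal E_1$ and $\mathcal E_2$.

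On $\mathcal E_0$ or $\mathcal E_2$, the unique stationary point that is not a vertex determines the arc $\mathcal C$. Every regular critical triple is therefore one of the two ends of this arc. Both ends are critical by Lemma 5. By Lemma 7, both are regular except with probability $o(m^{-1/2})$. So each of the two probabilities is half the mass of the corresponding type, up to $o(m^{-1/2})$. Lemmas 6 and 7 give the values of $P(\mathcal E_0)$ and $P(\mathcal E_2)$.

At either end, $m\ell$ differs from $m$ times the diameter of the cycle by $O(m^{-1/2})$. Since $b(\theta)$ is continuous, the same count gives
$$P\big(\mathcal E_0,\ \text{diameter}>\theta/m\big)=(b(\theta)+o(1))\,m^{-1/2}.\tag{18}$$

It remains to show that the three events exhaust the probability up to $o(m^{-1/2})$. By Lemma 7, the probability that a strict vertex exists but neither $\mathcal E_1$ nor $\mathcal E_2$ occurs is $o(m^{-1/2})$.

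If there is no strict vertex, then by Lemma 3 the minimum over $B$ is almost surely attained on $\partial B$ or at a point with fewer than $n$ zero residuals. By Theorem 2 and its proof, this has probability at most $(b_1+o(1))m^{-1/2}$. The event $\mathcal E_0$ is contained in it and already has probability $(b_1+o(1))m^{-1/2}$. This proves the formula for $P(\mathcal E_1)$, and (4) follows from (18). □

## 7. CONCLUSIONS

The natural level function of the $l_1$ method sees only the interpolated measurements. The other measurements give the objective a random curvature of order $\sqrt m$ along edges whose length is of order $1/m$. With probability $b_1m^{-1/2}+o(m^{-1/2})$ this curvature is positive and places the minimizer inside an edge. The iteration then jumps between the two ends, and the RMT accepts every jump. With the same asymptotic probability it is negative and splits the minimizer into two.

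When $b_1>0$, such a cycle therefore need not indicate a wrong model or a poor starting value. No stepsize strategy makes the increments tend to zero, but a termination tolerance between $1/m$ and $m^{-1/2}$ makes the cycle harmless.

The proofs require a random design satisfying (A3), a fixed number of parameters and a start near $x^\star$. Deterministic designs, and the constrained problems that arise from multiple shooting, are not covered.

## References

[1] U. Ascher and M. R. Osborne (1987), A note on solving nonlinear equations and the natural criterion function, *J. Optim. Theory Appl.*, 55, pp. 147–152.

[2] J.-M. Azaïs and M. Wschebor (2009), *Level Sets and Extrema of Random Processes and Fields*, Wiley, Hoboken.

[3] G. Bassett and R. Koenker (1978), Asymptotic theory of least absolute error regression, *J. Amer. Statist. Assoc.*, 73, pp. 618–622.

[4] D. M. Bates and D. G. Watts (1980), Relative curvature measures of nonlinearity, *J. Roy. Statist. Soc. B*, 42, pp. 1–25.

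[5] H. G. Bock (1987), *Randwertproblemmethoden zur Parameteridentifizierung in Systemen nichtlinearer Differentialgleichungen*, Bonner Mathematische Schriften, Bonn.

[6] H. G. Bock, E. Kostina and J. P. Schlöder (2000), On the role of natural level functions to achieve global convergence for damped Newton methods, in M. J. D. Powell and S. Scholtes, eds, *System Modelling and Optimization: Methods, Theory and Applications*, Kluwer.

[7] L. Cromme (1978), Strong uniqueness: a far-reaching criterion for the convergence analysis of iterative procedures, *Numer. Math.*, 29, pp. 179–193.

[8] P. Deuflhard (1974), A modified Newton method for the solution of ill-conditioned systems of nonlinear equations with application to multiple shooting, *Numer. Math.*, 22, pp. 289–315.

[9] J. Hald and K. Madsen (1985), Combined LP and quasi-Newton methods for nonlinear $l_1$ optimization, *SIAM J. Numer. Anal.*, 22, pp. 68–80.

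[10] K. Jittorntrum and M. R. Osborne (1980), Strong uniqueness and second order convergence in nonlinear discrete approximation, *Numer. Math.*, 34, pp. 439–455.

[11] W. Oberhofer (1982), The consistency of nonlinear regression minimizing the $L_1$-norm, *Ann. Statist.*, 10, pp. 316–319.

[12] M. R. Osborne (1992), Fisher's method of scoring, *Internat. Statist. Rev.*, 60, pp. 99–117.

[13] M. R. Osborne and G. A. Watson (1971), On an algorithm for discrete nonlinear $L_1$ approximation, *Comput. J.*, 14, pp. 184–188.

[14] E. M. Stein (1993), *Harmonic Analysis*, Princeton University Press, Princeton.

[15] P. Wang, M. Díaz and L. Jiang (2026), Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization, arXiv:2611.01384.
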